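# Limit Extremal Problems for Lipschitz Risk Functions: Randomized Quasigradients without Gradient Consistency or the Sard Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk functions such as ruin probabilities are often minimized through a sequence of smoothed approximations. The convergence theorem of Ermoliev and Norkin for this scheme assumes that subgradients of the approximations are consistent with those of the objective. To cover all cluster points it also assumes that the stationary values contain no interval. We remove both assumptions for Lipschitz objectives on convex bodies in $R^n$ by sampling the quasigradient at a random point within distance $O(r_k)$ of the iterate. If the approximation error is $O(r_k^p)$ with $p>n$, and the steps $\rho_k$ have a divergent sum and satisfy a matching variance condition, then almost surely the objective values converge and all cluster points are Clarke stationary. The error may vanish arbitrarily slowly, but a bound on its order must be known. A feasible set that is not semialgebraic is replaced by growing inner polytopes. The exponent is exact: on a cube, for admissible steps, the conclusion holds for all problems if and only if $p>n$ or $\sum\rho_kr_k^{2p-2}<\infty$. We also show that the original theorem fails as stated.

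## 1 Introduction

Decisions on insurance, reliability and protection against catastrophes are often judged by whether a random outcome crosses a threshold. This leads to problems of the form

$$U(x)=\mathbf E\,u(f(x,\omega))\longrightarrow\min_{x\in X},\tag{1}$$

where $X\subset R^n$ is convex and compact and the utility $u$ is discontinuous. The function $U$ is frequently Lipschitz, although its subgradients cannot be sampled. One then looks for points of the stationary set

$$X^*=\{x\in X:\ 0\in\partial U(x)+N_X(x)\},$$

where $\partial U$ is Clarke's subdifferential [4] and $N_X$ is the normal cone.

Ermoliev and Norkin [9] replace $U$ by $U_\epsilon(x)=\mathbf Eu(f(x,\omega)+\epsilon\eta)$, where $\eta$ is an auxiliary random vector. They apply the projected stochastic quasigradient (SQG) method with steps $\rho_k$ and let $\epsilon=\epsilon_k\to0$. The parameter is held fixed on blocks of iterations whose steps add up to about $\delta>0$. The quasigradients have second moments $O(\epsilon_k^{-2})$, and

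$$\sum_k\rho_k=\infty,\qquad\sum_k(\rho_k/\epsilon_k)^2<\infty.\tag{2}$$

Their Theorem 6.1 concerns any generalized differentiable approximations that converge uniformly to $U$ and are *gradient consistent*:

$$\mathop{\rm Limsup}_{x'\to x,\ \epsilon\to0}\partial U_\epsilon(x')\subseteq\partial U(x).\tag{3}$$

It asserts that the cluster points with the least value of $U$ belong to $X^*$. Under the *Sard condition*, that $U(X^*)$ contains no interval, it asserts that almost surely

$$U(x^k)\text{ converges and all cluster points of }\{x^k\}\text{ belong to }X^*.\tag{S}$$

Neither condition is easy to check for an implicitly given risk function, and the first can fail.

**Example 1.1** (inconsistent smoothing of a probability function). Let $h(x,t)=x^3/(2x^2+2t^2)$, $h(0,0)=0$. This function is Lipschitz and $|\partial_th|\le1/2$. For $\omega$ uniform on $[-2,2]$ define $f(x,\omega)$ by $f+h(x,f)=\omega$. Then $f$ is uniformly Lipschitz in $x$ and has a uniformly bounded density. For $|x|,|t|\le1$,

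$$\mathbf P\{f(x,\omega)\le t\}=(2+t+h(x,t))/4.$$

Hence $U(x)=\mathbf P\{f\le0\}=1/2+x/8$. But $\partial_xh(0,t)=0$ for $t\ne0$. So $U_\epsilon'(0)=0$ for every $\epsilon\le1$ and every $\eta$ with a density on $[-1,1]$.

The Sard condition, assumed or derived from definability, also underlies the results on all cluster points in [2], [7], [8]. It cannot simply be omitted for the subgradient method [18]. Sampling at random trial points goes back to Gupal (see [14]) and is related to mollifier subgradients [10]. Recent work gives stationary subsequences for Borel objectives with exact values [13], and optimal rates of approximate stationarity from unbiased gradients of the objective itself [3]. In [12], [17] smoothing is applied to inexactly known objectives in order to find approximate solutions.

A bias $b^k$ with $\sum\rho_k\|b^k\|^2<\infty$ is handled by the usual descent estimate (see, e.g., [1]). For a bias without summability the closest work is that of Tadić and Doucet [19]. They use Yomdin's quantitative Sard theorem [21] for a fixed unconstrained objective that is more than $n$ times differentiable.

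In this paper we obtain (S) for merely Lipschitz $U$, with no consistency, no Sard condition and no summability of the errors. Each iteration still uses one quasigradient, now taken at a random feasible point near the iterate. The sampling radius is chosen from a known bound on the order of the error. If $X$ is not semialgebraic, we project on inner polytopes. Under the remaining hypotheses of [9], every pair of sequences satisfying (2) is allowed. The main idea is to apply Yomdin's method to all averages of $U$, with explicit dependence on the radius, and to build a Lyapunov function that ignores their nearly critical values.

Section 2 shows that the theorem of [9] needs some change even when (3) holds. Section 3 introduces the averaged functions, and Section 4 estimates their nearly critical values. Section 5 contains the procedure and the main theorem. Section 6 proves that its exponent cannot be improved.

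## 2 A counterexample without randomization

The following example uses a function with a large Clarke subdifferential, as in Daniilidis and Drusvyatskiy [5].

**Example 2.1** (consistent approximations with no stationary cluster point). Let $\psi$ be a $2\pi$-periodic Lipschitz function with $\partial\psi\equiv[-1,1]$. To obtain it, integrate on $[0,\pi]$ a function with values $\pm1$ that takes each value on a set of positive measure in every interval, and reflect. In polar coordinates $(R,\vartheta)$ put

$$U=\chi(R)\,(R+\psi(\vartheta-R)),\qquad X=[-3,3]^2,$$

where $\chi$ is smooth, vanishes near $0$ and equals $1$ for $R\ge1/2$. On the unit circle

$$\partial U=\{(1-s)e_R+se_\vartheta:\ |s|\le1\}.$$

This set contains $e_\vartheta$ but not $0$.

Take $\rho_k=1/(k+2)$, $\delta=1$ and $\epsilon=1/(i+1)$ on block $i$. Then $i=O(\log k)$, so (2) holds. Place points $x^k$ clockwise on the circle with $\|x^{k+1}-x^k\|=\rho_k$. The points of one block are distinct, and

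$$g^k=(x^k-x^{k+1})/\rho_k=e_\vartheta(x^k)+O(\rho_k).$$

Choose smooth periodic $\psi_i\to\psi$ uniformly, with $|\psi_i'|\le1$ and $\psi_i'(\vartheta(x^k)-1)=1$ for $k$ in block $i$. For this, mollify $\psi$, multiply it by a factor slightly below $1$, and alter it on finitely many short intervals. Define

$$U_i(x)=\chi(R)(R+\psi_i(\vartheta-R))+\sum_{k\text{ in block }i}\langle g^k-e_\vartheta(x^k),x-x^k\rangle\,\beta\Big(\frac{x-x^k}{h_i}\Big).$$

Here $\beta$ is smooth with compact support, $\beta(0)=1$, and $h_i\le1$ is so small that the summands have disjoint supports.

The sum tends to zero in $C^1$. Hence $U_i\to U$ and ${\rm dist}(\nabla U_i(x),\partial U(x))\to0$ uniformly on $X$, which gives (3). Also $\nabla U_i(x^k)=g^k$ on block $i$. The procedure of [9] with exact gradients therefore generates $\{x^k\}$. Its cluster set is the unit circle, which does not meet $X^*$.

Thus assertion (i) of [9, Theorem 6.1] is false as stated. The example does not concern the case of one fixed generalized differentiable function treated in [8].

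## 3 Averaged functions

We consider a general limit extremal problem, in which the approximation may change at every iteration.

**Assumption A.**

*(i) The set $X\subset R^n$ is convex and compact with nonempty interior, and $U$ is Lipschitz with constant $L$ near $X$.*

*(ii) Each $U_k$ is Lipschitz on $X$, with an arbitrary constant, and $\max_X|U_k-U|\le a_k$.*

*(iii) The functions $\xi_k(x,\omega)$ are jointly measurable, and there are numbers $\sigma_k\ge1$ such that for Lebesgue almost all $x\in X$*

$$\mathbf E\xi_k(x,\omega)=\nabla U_k(x),\qquad\mathbf E\|\xi_k(x,\omega)\|^2\le\sigma_k^2.$$

The subdifferential of a generalized differentiable function reduces to its gradient almost everywhere [14, Ch. 1]. So the quasigradients of [9] satisfy (iii) with $\sigma_k=O(1/\epsilon_k)$.

Assumption A is in force in Sections 3–5. The letter $C$ denotes positive constants that do not depend on the point, the iteration or the radius.

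### 3.1 Averaging inside the feasible set

Let $z$ be a random vector, independent of $\omega$, with a $C^\infty$ density $K$ whose support lies in the interior of $X$. For $j\ge1$ write $r=2^{-j}$, and define

$$A_rF(x)=\frac1{1-r}\,\mathbf EF((1-r)x+rz),\qquad V_j=A_rU.$$

The contraction keeps the trial points feasible, much as in [11].

**Proposition 3.1** (Properties of the averages). *The following hold on $X$.*

*(i) $|V_j-U|\le Cr$, $\ \|\nabla V_j\|\le L$, and $\|D^sV_j\|\le C_sr^{1-s}$ for every $s\ge1$.*

*(ii) $\|\mathbf E\xi_k((1-r)x+rz,\omega)-\nabla V_j(x)\|\le Ca_k/r$.*

*(iii) If $x^\nu\to x$ and $j_\nu\to\infty$, then all cluster points of $\nabla V_{j_\nu}(x^\nu)$ lie in $\partial U(x)$.*

**Proof.** For bounded measurable $F$ on $X$, the function $A_rF$ is defined in a neighborhood of $X$, and

$$A_rF(x)=\frac{r^{-n}}{1-r}\int_XF(y)K\Big(\frac{y-(1-r)x}r\Big)dy.$$

Differentiating the kernel gives $\|D^sA_rF\|\le C_sr^{-s}\,{\rm ess\,sup}|F|$. For Lipschitz $F$ we also have

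$$\nabla A_rF(x)=\mathbf E\nabla F((1-r)x+rz)=(1-r)A_r\nabla F(x).\tag{4}$$

The first bound in (i) is immediate. The others follow from (4) and the kernel estimate for $\nabla U$. The trial point has a density, so the vector in (ii) equals $\nabla A_r(U_k-U)(x)$, and the kernel estimate applies again. Finally, (iii) follows from (4), because $\partial U$ is upper semicontinuous with convex compact values. □

### 3.2 The envelope

Fix nonempty convex compact sets $X_1\subseteq X_2\subseteq\dots\subseteq X$ whose union is dense in $X$. The basic choice is $X_j=X$.

Following Davis and Drusvyatskiy [6], we treat projections through the Moreau envelope. Put $\lambda=r/(2C_2)$, so that $\nabla V_j$ is Lipschitz on $X$ with constant $1/(2\lambda)$. For $x\in X_j$ let

$$W_j(x)=\min_{y\in X_j}\Big\{V_j(y)+\frac{\|y-x\|^2}{2\lambda}\Big\},\qquad G_j(x)=\frac{x-\hat x}\lambda,$$

where $\hat x$ is the minimizer. By strong convexity it is unique and continuous in $x$.

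**Proposition 3.2** (Properties of the envelope). *For $x\in X_j$ the following hold.*

*(i) $G_j(x)\in\nabla V_j(\hat x)+N_{X_j}(\hat x)$, $\ \|G_j(x)\|\le L$, $\ |W_j(x)-U(x)|\le Cr$, and*

$$\langle G_j(x),\nabla V_j(x)\rangle\ge\tfrac12\|G_j(x)\|^2.$$

*(ii) For every $v\in R^n$, with $\Pi$ denoting projection,*

$$W_j(\Pi_{X_j}(x-v))\le W_j(x)-\langle G_j(x),v\rangle+\|v\|^2/(2\lambda).$$

*(iii) For each $\bar x\in X\setminus X^*$ there is $c>0$ such that $\|G_j(x)\|\ge c$ whenever $j\ge1/c$ and $\|x-\bar x\|\le c$.*

**Proof.** The inclusion in (i) is the optimality condition for $\hat x$. Testing it with $x-\hat x$ gives

$$\|G_j(x)\|^2\le\langle G_j(x),\nabla V_j(\hat x)\rangle.$$

Hence $\|G_j(x)\|\le L$ and $\|x-\hat x\|\le\lambda L$, which yields the bound on $W_j-U$. The last inequality of (i) follows from $\|\nabla V_j(x)-\nabla V_j(\hat x)\|\le\|G_j(x)\|/2$.

For (ii), use $y=\hat x$ in the minimum and note that $\|\Pi_{X_j}(x-v)-\hat x\|\le\|x-v-\hat x\|$.

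If (iii) fails, there are $x^\nu\to\bar x$ and $j_\nu\to\infty$ with $G_{j_\nu}(x^\nu)\to0$. Then $\hat x^\nu\to\bar x$, and along a subsequence $\nabla V_{j_\nu}(\hat x^\nu)\to g\in\partial U(\bar x)$. The inclusion in (i) gives $\langle g,y-\bar x\rangle\ge0$ for all $y\in\bigcup_jX_j$, and hence for all $y\in X$. So $\bar x\in X^*$, a contradiction. □

## 4 Nearly critical values

A small bias can push $W_j$ upward only where $G_j$ is small. We show that the values taken at such points form a small set. Averaging does not smooth the boundary of $X$, so the sets $X_j$ must now be restricted.

**Definition 4.1.** The sets $X_j$ are called *simple* if either $X_j=X$ for all $j$ and $X$ is semialgebraic, or each $X_j$ is a polytope with at most $(j+1)^\kappa$ vertices, where $\kappa$ is fixed.

Polyhedra, ellipsoids and their finite intersections are semialgebraic. Every $X$ admits simple sets: take the convex hull of the first $j$ terms of a sequence dense in $X$.

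We use the following known fact; see [21] and [22, Ch. 4].

**Proposition 4.1** (Geometry of semialgebraic sets). *Assume that $S\subset R^n$ lies in a ball of radius $h$ and is defined by a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$. Then $S$ has at most $C(n,d)$ connected components. Any two points of one component can be joined in $S$ by a curve of length at most $C(n,d)h$.*

The next proof adapts Yomdin's polynomial approximation method [21] to constraints and to a varying radius.

**Proposition 4.2** (Covering of nearly critical values). *Assume that the sets $X_j$ are simple, $p>n$ and $M>0$. Put $\theta=(p-n)/3$. Then the set*

$$\Sigma_j=\{W_j(x):\ x\in X_j,\ \|G_j(x)\|\le Mr^{p-1}\}$$

*can be covered by $Cr^{\theta-p}$ intervals of length $r^p$.*

**Proof.** Put $h=r^{1+\theta/n}$ and fix an integer $s\ge n(p-1)/\theta$. Cover $X$ by $Cr^{-n-\theta}$ balls of radius $h$ with centers in $X$. For such a ball $B$ let $P$ be the Taylor polynomial of $V_j$ of degree $s$ at its center. By Proposition 3.1(i), on $B\cap X$,

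$$\|\nabla V_j-\nabla P\|\le C(h/r)^s\le Cr^{p-1},\qquad|V_j-P|\le Cr^p.\tag{5}$$

In the semialgebraic case let $Z=X$. In the polytope case let $Z$ run over the affine hulls of the faces of $X_j$, including $X_j$ itself. Each hull is spanned by at most $n+1$ vertices, so their number is at most $(j+1)^{\kappa(n+1)}\le Cr^{-\theta}$.

Every $y\in X_j$ lies in some $Z$ with $N_{X_j}(y)\subseteq N_Z(y)$. For a polytope, take the face that has $y$ in its relative interior.

Let $\|G_j(x)\|\le Mr^{p-1}$. By (5) and Proposition 3.2(i), the point $\hat x$ belongs to one of the sets

$$S=\{y\in B\cap Z:\ \|\nabla P(y)+v\|\le\gamma\text{ for some }v\in N_Z(y)\},$$

where $\gamma=Cr^{p-1}$. Moreover,

$$W_j(x)=V_j(\hat x)+\tfrac\lambda2\|G_j(x)\|^2=P(\hat x)+O(r^p).\tag{6}$$

All the sets $S$ are defined by one first-order formula. Its parameters are $\gamma$, the ball, the coefficients of $P$ and, in the polytope case, the coefficients of $n$ linear equations for $Z$. By the Tarski–Seidenberg theorem, Proposition 4.1 applies with $d$ independent of these parameters.

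Let $y(t)$ be a curve in $S$ parametrized by arc length, and let $t$ be an interior point of differentiability. For $v\in N_Z(y(t))$ the function $\langle v,y(\cdot)\rangle$ has a maximum at $t$, so $\langle v,\dot y(t)\rangle=0$. Consequently $|\frac d{dt}P(y(t))|\le\gamma$. Thus $P$ varies by at most $C\gamma h\le Cr^p$ on each component of $S$.

By (6), each pair $(B,Z)$ contributes a bounded number of intervals of length $r^p$. The number of pairs is at most $Cr^{-n-2\theta}=Cr^{\theta-p}$. □

**Corollary 4.1** (Flattening of nearly critical values). *Under the conditions of Proposition 4.2 there are $C^1$ functions $\Phi_j:R\to R$ such that*

*(i) $0\le\Phi_j'\le1$, and $\Phi_j'=0$ on $\Sigma_j$;*

*(ii) $\Phi_j'$ is Lipschitz with constant $r^{-p}$;*

*(iii) $|\Phi_j(t)-t|\le Cr^\theta$ for all $t$.*

**Proof.** The set $\Sigma_j$ is nonempty, since $G_j$ vanishes at a minimizer of $V_j$ on $X_j$. Put

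$$\Phi_j(t)=\int_0^t\min\{1,\ r^{-p}{\rm dist}(t',\Sigma_j)\}\,dt'.$$

The integrand equals $1$ outside a set of measure at most $3r^p\cdot Cr^{\theta-p}$. □

## 5 Stochastic optimization procedure

Choose deterministic steps $\rho_k>0$ and a deterministic nondecreasing sequence of positive integers $j(k)\to\infty$. Put $r_k=2^{-j(k)}$. The *randomized SQG procedure* is as follows.

*Step* 0: take $x^0\in X_{j(0)}$ and $k=0$.

*Step* 1: draw a copy $(z^k,\omega^k)$ of $(z,\omega)$, independent of the past, and compute

$$\xi^k=\xi_k\big((1-r_k)x^k+r_kz^k,\ \omega^k\big).$$

*Step* 2: put $x^{k+1}=\Pi_{X_{j(k)}}(x^k-\rho_k\xi^k)$, increase $k$ by one and return to Step 1.

**Theorem 5.1** (Convergence of the randomized procedure). *Let Assumption A hold, and let*

$$\sum_k\rho_k=\infty,\qquad\frac{a_k}{r_k}\to0,\qquad\sum_k\frac{\rho_k^2\sigma_k^2}{r_k}<\infty.\tag{7}$$

*Then almost surely the cluster set of $\{x^k\}$ is compact and connected, and its points with the least value of $U$ lie in $X^*$. Property (S) holds almost surely in each of the following cases:*

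*(a) $U(X^*)$ contains no interval;*

*(b) $\sum_k\rho_k(a_k/r_k)^2<\infty$;*

*(c) the sets $X_j$ are simple and, for some $p>n$,*

$$a_k=O(r_k^p),\qquad\sum_k\rho_k^2\sigma_k^2r_k^{-p}<\infty.\tag{8}$$

The first assertion and case (a) are the conclusions of [9], obtained here without (3). Their proof uses Nurminski's level crossing argument [15]. Case (b) rests on the usual estimate for a square summable bias. The main result is case (c).

**Proof.** Let $\mathbf E_k$ denote expectation given the history before iteration $k$. Write

$$G^k=G_{j(k)}(x^k),\qquad\mathbf E_k\xi^k=\nabla V_{j(k)}(x^k)+b^k,\qquad\zeta^k=\xi^k-\mathbf E_k\xi^k.$$

Then $\mathbf E_k\|\xi^k\|^2\le\sigma_k^2$ and $\|b^k\|\le Ca_k/r_k\to0$. By Proposition 3.2(i),

$$\langle G^k,\mathbf E_k\xi^k\rangle\ \ge\ \tfrac12\|G^k\|^2-\|b^k\|\,\|G^k\|\ \ge\ \tfrac14\|G^k\|^2-\|b^k\|^2.\tag{9}$$

*1. Pathwise estimates.* By (7), the partial sums of

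$$\sum\rho_k\zeta^k,\qquad\sum\rho_k\langle x^k,\zeta^k\rangle,\qquad\sum\rho_k\langle G^k,\zeta^k\rangle$$

are martingales bounded in $L^2$. The series $\sum\rho_k^2\|\xi^k\|^2/r_k$ has finite expectation. So all four series converge almost surely; fix such a trajectory. Then $\|x^{k+1}-x^k\|\to0$, and the cluster set is compact and connected.

Put $t_k=\sum_{i<k}\rho_i$. There are numbers $\delta_k\to0$ such that for all $l\ge k$

$$\|x^l-x^k\|^2\le C(t_l-t_k)+\delta_k,\tag{10}$$

$$U(x^l)\le U(x^k)-\sum_{i=k}^{l-1}\rho_i\Big(\tfrac14\|G^i\|^2-\|b^i\|^2\Big)+\delta_k.\tag{11}$$

Indeed, $x^k\in X_{j(i)}$ for $i\ge k$, so

$$\|x^{i+1}-x^k\|^2\le\|x^i-x^k\|^2-2\rho_i\langle x^i-x^k,\xi^i\rangle+\rho_i^2\|\xi^i\|^2.$$

Sum over $i$. The vectors $\mathbf E_i\xi^i$ are bounded, and the remaining terms are controlled by tails of the convergent series. This gives (10).

For (11), sum Proposition 3.2(ii) with $v=\rho_i\xi^i$ and use (9). If $j(i+1)>j(i)$, replacing $W_{j(i)}(x^{i+1})$ by $W_{j(i+1)}(x^{i+1})$ costs at most $Cr_i$. Each radius is left only once, so these costs add up to $O(r_k)$. Replacing the envelope by $U$ at both ends also costs $O(r_k)$.

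*2. Descent near a nonstationary point.* Let $x^{k_\nu}\to\bar x\notin X^*$, and take $c$ from Proposition 3.2(iii). By (10) there is $T>0$ such that, for large $\nu$, we have $\|x^l-\bar x\|\le c$ whenever $0\le t_l-t_{k_\nu}\le T$. Since $b^k\to0$, inequality (11) gives, uniformly in these $l$,

$$U(x^l)\le U(\bar x)-\frac{c^2}8(t_l-t_{k_\nu})+o(1).\tag{12}$$

As $\rho_k\to0$ and $t_k\to\infty$, we can choose $l$ with $T/2\le t_l-t_{k_\nu}\le T$. Hence $\liminf U(x^k)<U(\bar x)$.

This proves that the lowest cluster points are stationary. It also shows that (S) follows once $U(x^k)$ is known to converge.

*3. Cases (a) and (b).* In case (a), suppose that $U(x^k)$ does not converge. Choose $u_1\notin U(X^*)$ and $u_2$ with

$$\liminf U(x^k)<u_1<u_2<\limsup U(x^k).$$

There are indices $k_\nu<l_\nu$, with $k_\nu\to\infty$, such that

$$U(x^{k_\nu})\le u_1<U(x^l)\quad(k_\nu<l\le l_\nu),\qquad U(x^{l_\nu})\ge u_2.$$

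Along a subsequence $x^{k_\nu}\to\bar x$. Then $U(\bar x)=u_1$, so $\bar x\notin X^*$. If $t_{l_\nu}-t_{k_\nu}\le T$, apply (12) with $l=l_\nu$. Otherwise apply it with $T/2\le t_l-t_{k_\nu}\le T$. For large $\nu$ either choice gives a contradiction.

In case (b), inequality (11) gives $\limsup_lU(x^l)\le U(x^k)+o(1)$. So $U(x^k)$ converges.

*4. Case (c).* Choose a deterministic $M$ with $\|b^k\|\le\frac12Mr_k^{p-1}$ for all $k$. Take $\Phi_j$ from Corollary 4.1 and put $\Psi_j=\Phi_j\circ W_j$. On $X_j$,

$$|\Psi_j-U|\le C(2^{-j}+2^{-j\theta}).\tag{13}$$

Let $j=j(k)$. The function $\Phi_j$ is nondecreasing and $1$-Lipschitz, and its derivative is $r_k^{-p}$-Lipschitz. So Proposition 3.2 yields

$$\begin{aligned}\Psi_j(x^{k+1})&\le\Phi_j\big(W_j(x^k)-\rho_k\langle G^k,\xi^k\rangle\big)+C\rho_k^2\|\xi^k\|^2r_k^{-1}\\&\le\Psi_j(x^k)-\rho_k\Phi_j'(W_j(x^k))\langle G^k,\xi^k\rangle+C\rho_k^2\|\xi^k\|^2r_k^{-p}.\end{aligned}$$

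If $\|G^k\|\le Mr_k^{p-1}$, then $W_j(x^k)\in\Sigma_j$ and the middle term vanishes. Otherwise $\|G^k\|\ge2\|b^k\|$, and $\langle G^k,\mathbf E_k\xi^k\rangle\ge0$ by (9). In both cases

$$\mathbf E_k\Psi_{j(k+1)}(x^{k+1})\le\Psi_{j(k)}(x^k)+d_k,$$

where, by (13), we can take

$$d_k=C\rho_k^2\sigma_k^2r_k^{-p}+C(r_k+r_k^\theta)\,I\{j(k+1)>j(k)\}.$$

The numbers $d_k$ are deterministic and summable. Hence $\Psi_{j(k)}(x^k)+\sum_{i\ge k}d_i$ is a bounded supermartingale and converges almost surely. By (13), so does $U(x^k)$. Part 2 completes the proof. □

Condition (8) places no restriction on the speed of approximation.

**Corollary 5.1** (Uniform convergence is sufficient). *Assume that*

*(i) Assumption A holds, $a_k\to0$, and the sets $X_j$ are simple;*

*(ii) $\sum\rho_k=\infty$ and $\sum\rho_k^2\sigma_k^2<\infty$.*

*Fix $p>n$ and put*

$$s_k=\sum_{i\ge k}\rho_i^2\sigma_i^2,\qquad\alpha_k=\max\Big\{\sup_{i\ge k}a_i,\ \sqrt{s_k}\Big\},\qquad j(k)=\max\Big\{1,\Big\lfloor\frac1p\log_2\frac1{\alpha_k}\Big\rfloor\Big\}.$$

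*Then (S) holds almost surely.*

**Proof.** The sequence $\alpha_k$ is nonincreasing and tends to zero, and $r_k^p\ge\alpha_k$ for large $k$. Also

$$\sum_k\frac{\rho_k^2\sigma_k^2}{\sqrt{s_k}}=\sum_k\frac{s_k-s_{k+1}}{\sqrt{s_k}}\le2\sqrt{s_0}.$$

So (7) and (8) hold. □

Constant factors in $a_k$ and $\sigma_k$ do not affect (7) or (8), so they need not be known.

**Example 5.1** (risk functions). Suppose that $\mathbf Eu(f(x,\omega)+y)$ is Lipschitz in $(x,y)$ and $\mathbf E\|\eta\|<\infty$. Then $|U_\epsilon-U|\le C\epsilon$. Suppose also, as in [9], that the $U_\epsilon$ are generalized differentiable, with quasigradients of second moment $O(\epsilon^{-2})$.

For a convex body $X$, Corollary 5.1 then gives (S) for all $\rho_k$ and $\epsilon_k\to0$ satisfying (2). The regularity assumption used in [9] to obtain (3) is not needed.

For instance, let $\rho_k\asymp k^{-3/4}$ and $\epsilon_k\asymp k^{-1/10}$. Then (8) holds with $r_k\asymp k^{-1/(10p)}$. With the bound $a_k=C\epsilon_k$, condition (b) fails for every choice of radii.

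## 6 Exactness of the conditions

In this section $X_j=X=[-2,3]^n$, and $K$ is any kernel allowed in Section 3. Write $B(x,r)=x+[-5r,5r]^n$ and $\mathbf 1=(1,\dots,1)$.

### 6.1 Prescribing a step

**Proposition 6.1** (Approximation with a prescribed gradient). *Assume that $U$ is $L$-Lipschitz on $R^n$, $x\in X$, $a>0$, and*

$$|U(y)-U(x)-\langle g,y-x\rangle|\le a\quad\text{for }y\in B(x,r).$$

*Then there is a $C^\infty$ function $F$ with Lipschitz constant at most $\max\{L,\|g\|\}$ such that $|F-U|\le2a$ and $\nabla F((1-r)x+rz)=g$ for all $z\in{\rm supp}\,K$.*

**Proof.** The function

$$\max\big\{U(y)-a,\ \min\{U(x)+\langle g,y-x\rangle,\ U(y)+a\}\big\}$$

has the required Lipschitz constant and is within $a$ of $U$. On $B(x,r)$ it is affine with gradient $g$. The trial points form a compact subset of the interior of this cube. Convolution with a sufficiently narrow mollifier gives $F$. □

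### 6.2 A function with a nearly flat ascent

The construction follows Whitney's example [20], with cubes ordered as in Peano's curve [16]. Closing such an ascent by a noncritical descent is an idea of Ríos-Zertuche [18]. What we need in addition is control of flatness and length at every scale.

Put $w=(-2,3,\dots,3)$. Fix a smooth nondecreasing function $\phi$ with $\phi=0$ on $(-\infty,1/3]$, $\phi=1$ on $[2/3,\infty)$ and $\phi'(1/2)>0$.

**Proposition 6.2** (Routes at all scales). *Let $1<p\le n$. There is a Lipschitz function $U:R^n\to[0,1]$ with $U(x)=\phi(x_1)$ for $x_2\ge2$ and with the following property. For each small $r$ there is a polygonal route in $X$ from $w$ to $3\cdot\mathbf 1$ such that*

*(i) each node for radius $r$ is a node for every smaller radius;*

*(ii) $U$ varies by at most $Cr^p$ on $B(x,r)$ for every point $x$ of the route;*

*(iii) any $q$ consecutive links have total length at most $C(qr+1)$;*

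*(iv) along any $q$ consecutive links the increment of $U$ is at least $(cq-C)r^p$, where $c>0$ is a constant.*

**Proof.** Put $Q=3^n$ and $\ell_m=(Q^{-m/p}+Q^{-m})/2$. Start from $[0,1]$. In each interval of generation $m$ keep three closed intervals of length $\ell_{m+1}$: one at each end and one in the center. Since $p\le n$ and $n\ge2$, the gaps between them have length

$$(\ell_m-3\ell_{m+1})/2\ge Q^{-m}/6.$$

Let $\mathcal C$ be the resulting Cantor set. We call products of $n$ intervals of generation $m$ *boxes*. They correspond naturally to the triadic cubes of side $3^{-m}$.

Number these cubes, and hence the boxes, by $\nu=1,\dots,Q^m$ in Peano's order. That is, write $\nu-1$ with $nm$ ternary digits and deal them cyclically to the $n$ coordinates. Replace a digit $d$ by $2-d$ if the preceding original digits dealt to other coordinates have an odd sum. This gives the ternary coordinates of the lower corner of cube $\nu$.

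The children of cube $\nu$ have numbers $(\nu-1)Q+1,\dots,\nu Q$. The first cube contains $0$ and the last contains $\mathbf 1$. Increasing $\nu$ by one raises one digit and turns the following twos into zeros. This changes just one coordinate, by $\pm3^{-m}$, so consecutive cubes share a facet.

For $x\in\mathcal C^n$ let $\nu_m(x)$ be the number of its box of generation $m$, and put $H(x)=\lim_m\nu_m(x)Q^{-m}$. Then

$$(\nu-1)Q^{-m}\le H\le\nu Q^{-m}\quad\text{on box }\nu.\tag{14}$$

If the last common box of $x$ and $x'$ has generation $m$, then $|H(x)-H(x')|\le Q^{-m}\le6\|x-x'\|_\infty$.

Extend $H$ to $[0,1]^n$ by linear interpolation across the gaps, one coordinate after another. The extension is $6$-Lipschitz in each coordinate. On a product of intervals with endpoints in $\mathcal C$, its values are convex combinations of values at points of $\mathcal C^n$ in that product. So (14) holds on whole boxes, and $H$ varies by at most $2Q^{-m}$ on the convex hull of two consecutive boxes.

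Let $\pi$ be the projection on $[0,1]^n$ and $\mu(x)=\min\{1,\|x-\pi(x)\|_\infty\}$. Define

$$U(x)=(1-\mu(x))H(\pi(x))+\mu(x)\phi(x_1).$$

This function is Lipschitz, has values in $[0,1]$, and equals $\phi(x_1)$ for $x_2\ge2$.

For $r\le\ell_1/10$ let $m$ be the largest integer with $\ell_m\ge10r$. Then $Q^{-m}\asymp r^p$ and $\ell_m\le1/3$. The nodes of the route are $w$, $-2\cdot\mathbf 1$, the centers of the boxes of generation $m$ in their order, and $3\cdot\mathbf 1$.

(i) The center of a box is also the center of its middle child.

(ii) On the first link $U$ vanishes on $B(x,r)$. On the second link $\pi$ maps $B(x,r)$ into the first box and $\phi=0$ there, so $0\le U\le Q^{-m}$. Similarly $1-Q^{-m}\le U\le1$ for the last link. On the other links $B(x,r)$ lies in the hull of two consecutive boxes.

(iii) Suppose that the last common ancestor of boxes $\nu$ and $\nu+1$ has generation $i$. Their link is parallel to an axis and has length at most $\ell_i\le Q^{-i/p}$. Moreover, $Q^{m-i-1}$ divides $\nu$. As $p>1$, the length of $q$ consecutive links is at most

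$$C+\sum_{i<m}(qQ^{i+1-m}+1)Q^{-i/p}\le C(qQ^{-m/p}+1).$$

(iv) Number the nodes $\nu=-1,0,\dots,Q^m+1$. By (14), the value of $U$ at node $\nu$ differs from $\nu Q^{-m}$ by at most $Q^{-m}$. The increment is therefore at least $(q-2)Q^{-m}$. □

### 6.3 A necessary and sufficient condition

**Theorem 6.1** (Exact threshold). *Let $X_j=X=[-2,3]^n$ and $p>0$. Let the steps and radii satisfy*

$$\sum_k\rho_k=\infty,\qquad\sum_k\rho_k^2r_k^{-\max\{p,1\}}<\infty.$$

*Then the following are equivalent:*

*(i) property (S) holds almost surely for every starting point and all data satisfying Assumption A with $a_k=O(r_k^p)$ and bounded $\sigma_k$;*

*(ii) $p>n$ or $\sum_k\rho_kr_k^{2p-2}<\infty$.*

*If (ii) fails, there is a counterexample in which the $U_k$ are $C^\infty$ with a common Lipschitz constant, $\xi_k=\nabla U_k$, and every run has a nonstationary cluster point.*

**Proof.** Either alternative in (ii) forces $p>1$. So (i) follows from case (c) or (b) of Theorem 5.1.

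Suppose that (ii) fails. If $p\le1$, take $U(x)=x_1$ and $x^0=0$. Obtain $U_k$ from Proposition 6.1 with $x=0$, $g=0$ and $a=5r_k\le5r_k^p$. The iterates stay at the nonstationary point $0$.

It remains to treat $1<p\le n$ with $\sum\rho_kr_k^{2p-2}=\infty$. Take $U$ from Proposition 6.2 and $x^0=w$. Put $U_k=0$ for the finitely many radii for which no route is defined. We then alternate two phases. Each begins and ends at a deterministic iteration and a deterministic point, so the functions $U_k$ are deterministic.

*Ascent from $w$ to $3\cdot\mathbf 1$.* Let $x^k$ be a deterministic point of the route for $r_k$. By Propositions 6.1 and 6.2(ii), any quasigradient $g$ with $\|g\|\le r_k^{p-1}$ can be prescribed with error $O(r_k^p)$. So we can move the iterate along the route by any distance up to $\rho_kr_k^{p-1}$, whatever $z^k$ is.

Group the remaining iterations by the value $j=j(k)$. Let $\tau_j$ be the sum of the steps in group $j$, and let $r=2^{-j}$. During this group, move to the farthest node within route distance $\tau_jr^{p-1}$ and wait there. By Proposition 6.2(i), the next group again starts at a node.

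Suppose that the group covers $q$ links and does not reach the end. Then $\tau_jr^{p-1}\le C((q+1)r+1)$ by Proposition 6.2(iii). By Proposition 6.2(iv), the increment of $U$ is at least

$$c'\tau_jr^{2p-2}-Cr^{p-1},$$

with a constant $c'>0$. The sum of the first terms over $j$ diverges, and the sum of the second converges. Since $0\le U\le1$, the end is reached after finitely many groups.

*Descent from $3\cdot\mathbf 1$ to $w$.* Near the edge joining these vertices, $U(x)=\phi(x_1)$.

If $p\le2$, use Proposition 6.1 with $g=(\phi'(x_1^k)+r_k^{p-1})e_1$. The error is $O(r_k^2+r_k^p)=O(r_k^p)$, and the iterates remain deterministic.

If $p>2$, let $U_k$ be a mollification of $U(x)+r_k^px_1$ with radius $r_k^p$. The error on $X$ is again $O(r_k^p)$.

In both cases $\xi^k=\beta_ke_1$ with $r_k^{2p-2}\le\beta_k\le C$. The iterates thus move along the edge toward $w$, where the projection holds them. End the phase when the sum of $\rho_kr_k^{2p-2}$ over it exceeds $5$. The iterate is then at $w$ on every run.

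The edge is traversed infinitely often, with steps $O(\rho_k)\to0$. Hence $\bar x=(1/2,3,\dots,3)$ is a cluster point. We have $\partial U(\bar x)=\{\phi'(1/2)e_1\}$, while every vector of $N_X(\bar x)$ has first coordinate zero. So $\bar x\notin X^*$. In addition, $U(x^k)$ takes the values $0$ and $1$ infinitely often. □

## Concluding remarks

For approximation errors of order $r_k^p$, with steps as in Theorem 6.1, the randomized procedure has three regimes. If $p\le1$, it can stop at a nonstationary point. If $1<p\le n$, its lowest cluster points are stationary, but the others need not be unless the bias is square summable. If $p>n$, all cluster points are stationary and the values converge.

For a Lipschitz risk function, the last regime is reached by a choice of radii that depends only on the dimension, the steps and the smoothing parameters. No information on the subdifferential or the stationary values is required.

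The results are asymptotic and do not assert convergence of $\{x^k\}$ to a single point. Theorem 6.1 concerns this procedure and general approximations; special families of approximations may permit smaller radii. We have not proved case (c) of Theorem 5.1 for exact projections on an arbitrary convex body.
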